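# Optimal Steering of N Rigid Blades: The Maximal Efficiency of Thin Blades in Navier–Stokes Flow and Bounds for All Shapes in Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ rigid blades that are steered inside a bounded region of an incompressible viscous stream, and ask for the largest ratio of mean thrust power to mean supplied power. The steering need not be periodic, and neither the speeds nor the gaps between the blades are restricted. For the time-dependent Navier–Stokes equations in dimension $d=2,3$, with fixed viscosity and flows of finite mean dissipation, we determine the optimal value in the limit where the blades shrink to points ($d=2$) or to smooth arcs ($d=3$). It equals
$$\left(\frac{\sqrt{(d-1)N}-1}{\sqrt{(d-1)N}+1}\right)^2,$$
where for $d=3$ the arcs are optimized as well. For smooth blades of any shape and size in three-dimensional Stokes flow, we show that the efficiency is at most $(N-\sqrt N+1)/(N+\sqrt N+1)$. In that model the least possible loss of efficiency is therefore of exact order $N^{-1/2}$.

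*Key words.* Optimal control, moving rigid bodies, Navier–Stokes equations, propulsive efficiency, capacity.

## 1. Introduction

The blades of the Voith Schneider Propeller (VSP) are steered individually while they travel around the rotor. Tonn, Urban and Volkwein [14] name the steering of best efficiency as the final aim of their work. As a first step, they replace the time-dependent Navier–Stokes equations by a stationary convection-diffusion equation, for which they prove existence of optimal blade angles and first-order conditions. Such conditions do not tell how large the optimal value is. Here we return to the flow equations and ask how efficient a device made of $N$ rigid blades can be if every steering law is allowed.

We give two answers. Put
$$\eta_*(\Lambda):=\left(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\right)^2. \tag{1.1}$$
The first answer concerns the Navier–Stokes equations in dimension $d=2,3$, at fixed viscosity and ship speed. Let the blades have thickness $\varepsilon$ around points ($d=2$) or fixed arcs ($d=3$). As $\varepsilon\to0$, no steering law has efficiency above $\eta_*((d-1)N)+o(1)$ (Theorem 4.1). An explicit periodic stroke comes arbitrarily close to this value, using short straight blades if $d=3$ (Theorem 5.1). The two theorems also give the least dissipation for every level of thrust.

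The second answer needs no limit and concerns three-dimensional Stokes flow. The supremum $\eta_N$ of the efficiency over all smooth blade shapes and all steering laws satisfies
$$\eta_*(2N)\le\eta_N\le\frac{N-\sqrt N+1}{N+\sqrt N+1}$$
(Theorem 6.1). In particular, a single rigid body never exceeds $1/3$. Both answers describe blades whose forces are dominated by viscosity. They do not cover the lift-driven regime of a full-size ship propeller.

The VSP has been optimized numerically in [9]. Purcell [11] and Childress [4] discuss the efficiency of propulsion in Stokes flow. Optimal helices and strokes have been computed for particular geometries in [12, 13, 15], often from the approximate drag law of Cox [5] for slender bodies. Our value for one blade in space, $\eta_*(2)=17-12\sqrt2$, is the one that this law formally gives for the best rigid helix. Höfer, Prange and Sueur [8] justified the drag law for several rigid filaments in Stokes flow, as long as they stay separated. Formal asymptotics for two nearby filaments can be found in [10]. We are not aware of an earlier result that identifies the optimal efficiency over all motions of $N$ bodies, or its dependence on $N$.

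There are two difficulties. First, efficient strokes bring the blades very close together, so the usual drag law fails and clusters may form on every intermediate scale. Second, a bound for all controls must include arbitrarily fast motions, for which inertia cannot be discarded in advance. We treat both with one solenoidal test field. It is a logarithmic average of pull-backs of a constant field, and it has the correct energy at almost every scale of every configuration. Two ingredients are taken from Feireisl, Roy and Zarnescu [6]: composing one operation per body with geometrically increasing radii, and estimating the body velocities by the dissipation. Rowing with appendages that spread and close is familiar from small organisms; see [3] for the hydrodynamics of such appendages.

Section 2 states the control problem. Section 3 constructs the test fields, which give the upper bound in Section 4 and the matching strokes in Section 5. Arbitrary shapes are the subject of Section 6, and Section 7 applies the results to a rotor with five blades.

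## 2. Problem formulation

### 2.1. Preliminaries and notation

Let $d\in\{2,3\}$, let $\Omega\subset\mathbb R^d$ be a bounded smooth domain, and let $\Omega_0\Subset\Omega$ be open and nonempty. We work in the frame of a ship that advances with velocity $Ue$, where $U>0$ and $|e|=1$. The fluid has density one and viscosity $\nu>0$.

A *blade* is the closure of a bounded smooth domain with connected complement. A *steering law* for blades $B_1,\dots,B_N$ consists of $N$ smooth rigid motions, defined for $t\ge0$, such that the moved blades $B_i(t)$ are pairwise disjoint subsets of $\Omega_0$. We denote the corresponding rigid velocity fields by $\xi_i(t,\cdot)$.

We write $\|\cdot\|_q$ for the norm of $L_q(\Omega)$, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L_2(\Omega)$. Planar vectors are regarded as vectors in $\mathbb R^3$. Recall that $(\nabla v,\nabla w)=(\operatorname{curl}v,\operatorname{curl}w)$ for solenoidal $v,w\in H_0^1(\Omega)$.

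Time averages are defined by
$$\langle f\rangle:=\operatorname*{LIM}_{t\to\infty}\frac1t\int_0^tf .$$
Here LIM is any fixed generalized limit, that is, a positive linear extension of the ordinary limit to functions bounded near infinity. For periodic $f$ this is the mean over one period.

### 2.2. The state equation

We write the fluid velocity as $u-Ue$ and extend it rigidly into the blades. Then
$$\begin{aligned}
\partial_tu+((u-Ue)\cdot\nabla)u-\nu\Delta u+\nabla p&=0,\quad \operatorname{div}u=0&&\text{in }\Omega\setminus\textstyle\bigcup_iB_i(t),\\
u&=Ue+\xi_i&&\text{on }B_i(t),\\
u&=0&&\text{on }\partial\Omega .
\end{aligned}\tag{2.1}$$
Set
$$a(u;\varphi):=\nu(\nabla u,\nabla\varphi)+\big(((u-Ue)\cdot\nabla)u,\varphi\big).$$

**Definition 2.1.** A *flow* is a solenoidal field $u\in L_{\infty,\rm loc}([0,\infty);L_2)\cap L_{2,\rm loc}([0,\infty);H_0^1)$ with $u=Ue+\xi_i$ on $B_i(t)$ and with the following properties.

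1) For every smooth solenoidal $\varphi(t,x)$ that vanishes near the blades and near $\partial\Omega$,
$$\tfrac{d}{dt}(u,\varphi)=(u,\partial_t\varphi)-a(u;\varphi)\quad\text{in the sense of distributions.}\tag{2.2}$$

2) $\|u(t)\|^2+\int_0^t\|\nabla u\|^2=O(t)$ as $t\to\infty$.

We require no energy inequality, uniqueness or smallness.

### 2.3. The optimal control problem

Fix a solenoidal $E\in C_c^\infty(\Omega)$ that equals $e$ near $\overline{\Omega_0}$. The mean *thrust* and the mean *dissipation* of a flow are
$$T:=-\langle a(u;E)\rangle,\qquad D:=\nu\langle\|\nabla u\|^2\rangle .$$
By (2.2), $T$ does not depend on the choice of $E$. For a smooth periodic flow, multiplying (2.1) by $E$ shows that $T$ is the mean force on the blades in the direction $e$. Multiplying by $u$ shows that the blades supply the mean power $TU+D$. We therefore define the *efficiency* by
$$\eta:=\frac{TU}{TU+D}\quad\text{if }T>0,\qquad\eta:=0\quad\text{otherwise}.$$
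The control problem reads
$$(\mathbf P)\qquad \text{maximize }\eta\text{ over all steering laws and all corresponding flows.}$$
In Sections 3–5 the blades are thin in the following sense.

**Assumption 1.**

1) *Cores* $\Gamma_1,\dots,\Gamma_N$ are fixed. For $d=3$ they are smooth compact embedded arcs of lengths $\ell_i$. For $d=2$ they are points, $\ell_i:=1$, and integration over $\Gamma_i$ means evaluation.

2) For a fixed $\vartheta\in(0,1)$ and a small $\varepsilon>0$,
$$\{\operatorname{dist}(\cdot,\Gamma_i)\le\vartheta\varepsilon\}\subset B_i\subset\{\operatorname{dist}(\cdot,\Gamma_i)\le\varepsilon\}.$$

The profile of the blades is otherwise free. We abbreviate
$$L:=\log\frac1\varepsilon,\qquad \ell:=\sum_i\ell_i,\qquad\Lambda:=(d-1)N,\qquad\gamma:=\frac{4\pi\ell}{\Lambda L}.$$
Constants $C$ and terms $o(1)$, taken as $\varepsilon\to0$, may depend on $\Omega,\Omega_0,\nu,U,\vartheta$ and the cores. They never depend on the profiles, positions or motions of the blades, except in Section 5, where one stroke is fixed.

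## 3. Test fields for thin blades

Place congruent copies of the cores anywhere in $\Omega_0$ and call them $\Gamma_i$ again. Put $\rho_i:=\operatorname{dist}(\cdot,\Gamma_i)$ and $\rho:=\min_i\rho_i$. We construct one field that measures the force on the blades and one that measures their velocity.

### 3.1. A field for the force

For $d=3$, extend each arc smoothly a little beyond its ends, keeping straight arcs straight. Parametrize it by arc length as $x_i(s)$, with $\Gamma_i=x_i([0,\ell_i])$. A nearby point has the unique form $x=x_i(s)+y$ with $y\perp x_i'(s)$.

Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,2]$ and $\chi=0$ on $[3,\infty)$. For small $r>0$ define
$$F_{i,r}(x):=x-\chi\Big(\frac{|y|}r\Big)\chi\Big(\frac{-s}r\Big)\chi\Big(\frac{s-\ell_i}r\Big)\,y .$$
For $d=2$, let $y=x-\Gamma_i$ and omit the last two cut-off factors.

The map $F_{i,r}$ is smooth, moves points by at most $3r$, and is the identity where $\rho_i>6r$. It maps $\{\rho_i<r\}$ into the extended core, so its rank there is at most $d-2$. Moreover, $|\nabla^kF_{i,r}|\le Cr^{1-k}$ for $k=1,2$.

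With adj denoting the adjugate matrix, set
$$G_r:=F_{N,5^Nr}\circ\dots\circ F_{1,5r},\qquad \phi_r:=e-\operatorname{adj}(DG_r)\,e,$$
$$\Phi:=\frac1{\log(r_0/\varepsilon)}\int_\varepsilon^{r_0}\phi_r\,\frac{dr}r .\tag{3.1}$$
Here $r_0$ is fixed and so small that all maps are defined and $6\cdot5^Nr_0<\operatorname{dist}(\Omega_0,\partial\Omega)$.

**Lemma 3.1.** *The field $\Phi$ is smooth, solenoidal and compactly supported in $\Omega$, and $\Phi=e$ on $\{\rho<2\varepsilon\}$. If the cores follow a steering law and $m(t):=\sum_i\int_{\Gamma_i(t)}|\xi_i|$, then*
$$|\nabla\Phi|\le\frac{C}{L(\rho+\varepsilon)},\qquad|\partial_t\Phi|\le\frac{Cm}{L(\rho+\varepsilon)} .\tag{3.2}$$
*In particular,*
$$\|\nabla\Phi\|\le CL^{-1/2},\qquad\|\Phi\|_3+\|\nabla\Phi\|_{3/2}\le CL^{-1},\qquad\|\partial_t\Phi\|_{3/2}\le CmL^{-1}.\tag{3.3}$$

*Proof.* The Piola identity shows that $\phi_r$ is solenoidal. Suppose $\rho_i(x)<2r$. The first $i-1$ maps in $G_r$ move $x$ by at most $\frac34(5^i-5)r$, so its image has distance less than $5^ir$ from $\Gamma_i$. Hence $DG_r(x)$ has rank at most $d-2$, its adjugate vanishes, and $\phi_r(x)=e$. Also, $\phi_r=0$ where $\rho>6\cdot5^Nr$, and $|\nabla\phi_r|\le C/r$. Integration in $r$ gives the first bound in (3.2).

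For moving cores we have
$$\partial_tF_{i,r}=\xi_i\circ F_{i,r}-DF_{i,r}\,\xi_i .$$
On the finite-dimensional space of rigid fields, the seminorm $\int_{\Gamma_i}|\xi|$ vanishes only for rotations that fix $\Gamma_i$ pointwise. Nontrivial such rotations exist only for a point or a straight core. They commute with $F_{i,r}$ and do not contribute to its time derivative. After subtracting one of them, we may assume $|\xi_i|+|\nabla\xi_i|\le Cm$ in $\Omega$. Thus $|\nabla^k\partial_tF_{i,r}|\le Cmr^{-k}$ for $k=0,1$. The chain rule gives $|\partial_t\phi_r|\le Cm/r$, and the second bound in (3.2) follows.

Finally, (3.3) follows from $\int_\Omega(\rho+\varepsilon)^{-2}\le CL$, from $\int_\Omega\rho^{-3/2}\le C$, and from Sobolev's inequality. □

### 3.2. A field for the velocity

Convolve the length measure of $\Gamma_i$ (the unit point mass if $d=2$) with a standard radial mollifier of radius $\vartheta\varepsilon$. This gives a measure $\mu_i$ of mass $\ell_i$ carried by the $i$-th blade. Its Newtonian potential $V_i$ satisfies
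$$-\Delta V_i=\mu_i,\qquad|\nabla V_i|\le\frac C{\rho_i+\varepsilon}.\tag{3.4}$$
Define
$$Z:=\frac1\ell\sum_i\nabla V_i\times e .$$
Since $\operatorname{curl}(\nabla V_i\times e)=\mu_ie+\nabla(e\cdot\nabla V_i)$, every solenoidal $w\in H_0^1(\Omega)$ satisfies
$$(\operatorname{curl}w,Z)=\frac1\ell\sum_i\int w\cdot e\,d\mu_i .\tag{3.5}$$
In particular, $(\operatorname{curl}\Phi,Z)=1$.

### 3.3. A joint energy estimate

The numbers
$$A:=\gamma^{-1}\|\operatorname{curl}\Phi\|^2,\qquad M:=\Lambda\gamma\|Z\|^2$$
play the roles of a normalized drag and a normalized mobility of the configuration.

Two configurations are special. A *row* consists of cores whose midpoints are equally spaced on a line. For $d=3$ we require them to be parallel segments of equal length, perpendicular to that line. A row is *open* if its spacing is at least $1/L$ and, for $d=3$, the segments are perpendicular to $e$. It is *closed* if its spacing is at most $25\varepsilon$ and, for $d=3$, the segments are parallel to $e$.

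**Proposition 3.2.** *Uniformly over all positions of the cores,*
$$A+M\le\Lambda+1+o(1).\tag{3.6}$$
*Moreover, $(A,M)\to(\Lambda,1)$ uniformly for open rows, and $(A,M)\to(1,\Lambda)$ uniformly for closed rows.*

*Proof.* Take any sequence $\varepsilon\to0$ with corresponding positions. It suffices to prove the assertions along a subsequence. We write the proof for $d=3$. For $d=2$, omit the variable $s$ and all statements about tangents and endpoints, and put $e_\parallel=0$ and $\theta=0$ below.

*Step 1: Localization.* The weights $\omega_i:=\rho_i^{-2}/\sum_j\rho_j^{-2}$ sum to one and satisfy $\omega_i(\rho+\varepsilon)^{-2}\le(\rho_i+\varepsilon)^{-2}$. By (3.2) and (3.4),
$$\omega_i\big(\gamma^{-1}|\operatorname{curl}\Phi|^2+\Lambda\gamma|Z|^2\big)\le\frac C{L(\rho_i+\varepsilon)^2}.\tag{3.7}$$
The integral of the right-hand side outside the tube $\{x_i(s)+y:\ 0<s<\ell_i,\ \varepsilon<|y|<r_0\}$ is $O(1/L)$. Indeed, at each remaining point either $\rho_i\le\varepsilon$, or $\rho_i\ge r_0$, or $\rho_i$ is the distance to an endpoint.

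Inside the tube write $x=x_i(s)+\varepsilon^\sigma y$, where now $y$ runs through the unit circle normal to the core. The volume element is $(1+O(\varepsilon^\sigma))L\varepsilon^{2\sigma}\,ds\,d\sigma\,dy$. Integrating first in $y$ gives
$$(A,M)=\frac1\ell\sum_i\int_0^{\ell_i}\!\!\int_0^1\big(A_i(s,\sigma),M_i(s,\sigma)\big)\,d\sigma\,ds+O(1/L).\tag{3.8}$$
Here $A_i$ and $M_i$ are set to zero when $\varepsilon^\sigma\ge r_0$. By (3.7) they are uniformly bounded.

*Step 2: Exceptional scales and points.* For $j\ne i$ put $\delta_j(s):=\rho_j(x_i(s))$. For each $s$, the set of $\sigma$ with
$$\exp(-\sqrt L)\le\delta_j(s)/\varepsilon^\sigma\le\exp(\sqrt L)\tag{3.9}$$
has measure at most $2/\sqrt L$.

Among the $s$ with $\delta_j(s)\le L^{-3}$, call exceptional those for which

* the nearest point of $\Gamma_j$ is within $1/L$ of an endpoint of $\Gamma_j$, or
* the tangent lines at $x_i(s)$ and at that nearest point enclose an angle of at least $1/L$.

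The first set clearly has measure $O(1/L)$. Suppose that $s$ and $s+t$ belong to the second set. Comparing both arcs with their tangent lines gives
$$\frac{|t|}{2L}\le Ct^2+CL^{-3}.$$
Thus $|t|\le CL^{-2}$ or $|t|\ge1/(CL)$. Covering $(0,\ell_i)$ by $O(L)$ intervals shorter than $1/(CL)$ shows that the second set also has measure $O(1/L)$.

Pass to a subsequence along which all these measures are summable. By the Borel–Cantelli lemma, for almost every $(s,\sigma)$ the point $s$ is eventually not exceptional and (3.9) eventually fails, for every $j\ne i$.

*Step 3: The local limit.* Fix such a pair $(s,\sigma)$ and put $x_0:=x_i(s)$ and $\varrho:=\varepsilon^\sigma$. Every core is now either *near*, at distance $o(\varrho)$ from $x_0$, or *far*, with distance divided by $\varrho$ tending to infinity. Let $n\in\{1,\dots,N\}$ be the number of near cores, including $\Gamma_i$, and let $\theta:=(e\cdot x_i'(s))^2$. We claim that
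$$A_i(s,\sigma)=\frac{\Lambda(2-\theta)}{2n}+o(1),\qquad M_i(s,\sigma)=n(1+\theta)+o(1).\tag{3.10}$$
To check this we may assume that the set of near cores is constant and that $x_i'(s)$ converges.

Magnify about $x_0$ by the factor $1/\varrho$. By Step 2, all near cores converge locally smoothly to one and the same full line, while the far cores disappear. Let $\parallel$ and $\perp$ denote components along and across this line. For fixed $r$, the magnified map $G_{\varrho r}$ converges in $C^2_{\rm loc}$ to a map of the form
$$x\mapsto x_\parallel+q(|x_\perp|/r)\,x_\perp .$$
The function $q$ is smooth, vanishes near zero, and equals one for large arguments. It depends on which cores are near, but not on $r$.

With $t=|x_\perp|/r$, $y=x_\perp/|x_\perp|$ and $J:=q(q+tq')$, the corresponding limit of $\phi_{\varrho r}$ is
$$e-Je_\parallel-(q+tq')e_\perp+tq'(y\cdot e)y .$$
Its curl is
$$-\frac1r\,y\times\big(J'e_\parallel+(tq''+3q')e_\perp\big).$$
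We integrate at $|x_\perp|=1$ against $dr/r$. Dominated convergence applies, because the magnified curls are bounded by $C/r$ and vanish at these points for small $r$. Whatever $q$ is,
$$\int_0^\infty J'\,dt=1,\qquad\int_0^\infty(tq''+3q')\,dt=2 .$$
Consequently
$$L\varrho\,\operatorname{curl}\Phi(x_0+\varrho y)\to-y\times(e_\parallel+2e_\perp).$$

Next, $\varrho\nabla V_j(x_0+\varrho y)$ tends to zero for a far core, by (3.4). For a near core it tends to $-y/(2\pi)$, the field of a unit line charge. Here we use that $\varepsilon/\varrho\to0$ and that the part of the core at distance more than $R\varrho$ from $x_0$ contributes $O(1/R)$. Finally, $\omega_i\to1/n$.

Now (3.10) follows from $\Lambda\gamma L=4\pi\ell$ and
$$\int|y\times(e_\parallel+2e_\perp)|^2dy=2\pi(2-\theta),\qquad\int|y\times e|^2dy=\pi(1+\theta).$$

*Step 4: Conclusion.* The sum of the two leading terms in (3.10) is affine in $\theta$. At $\theta=0$ it equals $\Lambda/n+n$. At $\theta=1$, which is relevant only for $d=3$, it equals $\Lambda/(2n)+2n$. Both values have the form $\Lambda/k+k$ with $1\le k\le\Lambda$. As in the proof of the Kantorovich inequality,
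$$\Lambda+1-\frac\Lambda k-k=\frac{(k-1)(\Lambda-k)}k\ge0 .$$
Hence $\limsup(A_i+M_i)\le\Lambda+1$ almost everywhere, and (3.6) follows from (3.8) and Fatou's lemma.

For an open row we eventually have $(n,\theta)=(1,0)$ at every $(s,\sigma)$. For a closed row we eventually have $(n,\theta)=(N,d-2)$. Dominated convergence gives the remaining assertions. □

## 4. An upper bound for all steering laws

**Theorem 4.1.** *Let Assumption 1 hold. There is a number $\delta=\delta(\varepsilon)>0$, with $\delta\to0$ as $\varepsilon\to0$, such that every steering law and every corresponding flow satisfy*
$$\big|T+\sqrt\Lambda\,\nu\gamma U\big|\le\big(\sqrt\Lambda-1+\delta\big)\sqrt{\nu\gamma D}+\delta\,\frac DU .\tag{4.1}$$
*In particular, $\eta\le\eta_*(\Lambda)+o(1)$, uniformly in the profiles, the steering law and the flow.*

*Proof.* Let $\Phi(t)$ and $Z(t)$ be the fields belonging to the position at time $t$. Proposition 3.2 and $(\operatorname{curl}\Phi,Z)=1$ give
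$$\big\|\operatorname{curl}\Phi-\sqrt\Lambda\gamma Z\big\|^2=\gamma\big(A+M-2\sqrt\Lambda\big)\le\gamma\big((\sqrt\Lambda-1)^2+o(1)\big).\tag{4.2}$$

The field $u$ is affine on each blade. Hence (3.5) gives $(\operatorname{curl}u,Z)=U+e\cdot\dot z$, where $z(t)$ is the barycenter of the cores. Since $z$ is bounded,
$$\langle(\operatorname{curl}u,Z)\rangle=U .\tag{4.3}$$
Jensen's inequality and (3.4) also give
$$\int_{\Gamma_i}|Ue+\xi_i|\le\int|u|\,d\mu_i=(\nabla|u|,\nabla V_i)\le C\sqrt L\,\|\nabla u\| .$$
Thus the speed of the blades is controlled by the dissipation:
$$m\le C\big(1+\sqrt L\,\|\nabla u\|\big).\tag{4.4}$$

The field $E-\Phi$ is admissible in (2.2). The left-hand side of (2.2) then has mean zero, because $(u,E-\Phi)=O(\sqrt t)$. Therefore
$$T=-\langle a(u;\Phi)\rangle+\langle(u,\partial_t\Phi)\rangle .$$
By Hölder's inequality, $\|u\|_6\le C\|\nabla u\|$ and (3.3),
$$\big|\big(((u-Ue)\cdot\nabla)u,\Phi\big)\big|+|(u,\partial_t\Phi)|\le\frac CL\,\|\nabla u\|\,\big(1+\|\nabla u\|+m\big).$$
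Using (4.4), we arrive at
$$\big|T+\nu\langle(\operatorname{curl}u,\operatorname{curl}\Phi)\rangle\big|\le C\big(L^{-1}\sqrt D+L^{-1/2}D\big).\tag{4.5}$$
By (4.3), up to the error in (4.5), the quantity $T+\sqrt\Lambda\nu\gamma U$ equals
$$-\nu\big\langle\big(\operatorname{curl}u,\ \operatorname{curl}\Phi-\sqrt\Lambda\gamma Z\big)\big\rangle .$$
Since $L^{-1}=o(\sqrt\gamma)$, the Cauchy–Schwarz inequality and (4.2) prove (4.1).

Finally, multiply (4.1) by $U$ and put $X:=\sqrt{\nu\gamma}\,U$. Then
$$TU\le(\sqrt\Lambda-1+\delta)X\sqrt D-\sqrt\Lambda X^2+\delta D\le\Big(\frac{(\sqrt\Lambda-1+\delta)^2}{4\sqrt\Lambda}+\delta\Big)D .$$
This gives the bound for $\eta$. □

## 5. Almost optimal steering laws

We now show that (4.1) is sharp for every positive level of thrust. The blades push backward as an open row and return as a closed row.

**Theorem 5.1.** *Let $\Lambda>1$, $\lambda>0$ and $\alpha>0$. If $d=3$, let the cores be segments of a common length $h$ that is sufficiently small, depending on $\lambda,\alpha$ and the fixed data. Then, for all sufficiently small $\varepsilon$, any blades satisfying Assumption 1 admit a periodic steering law and a flow with*
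$$\Big|\frac T{\nu\gamma U}-\lambda\Big|\le\alpha,\qquad\Big|\frac D{\nu\gamma U^2}-\Big(\frac{\lambda+\sqrt\Lambda}{\sqrt\Lambda-1}\Big)^2\Big|\le\alpha .\tag{5.1}$$

*Proof. Step 1: The stroke.* Put $S:=U(\lambda+\sqrt\Lambda)/(\sqrt\Lambda-1)$. Divide a period into a power phase and a recovery phase, and define the step functions
$$(v_0,A_0):=\begin{cases}(-S/\sqrt\Lambda,\ \Lambda)&\text{in the power phase},\\(S,\ 1)&\text{in the recovery phase}.\end{cases}$$
Since $S>U$, the durations can be chosen so that $\langle v_0\rangle=U$. In both phases $A_0v_0^2=S^2$ and $(\sqrt\Lambda-A_0)v_0=(\sqrt\Lambda-1)S$. Hence
$$\langle A_0v_0^2\rangle=S^2,\qquad-\langle A_0v_0\rangle=\lambda U .\tag{5.2}$$

Approximate $v_0$ in mean square by a smooth periodic $v$ that has mean $U$ and vanishes near the switching times. Then (5.2) holds for $v$ up to an arbitrarily small error. Fix $z_0\in\Omega_0$ and rescale the period so that $z(t):=z_0+e\int_0^t(v-U)$ stays in $\Omega_0$. Choose a smooth periodic $\zeta$ with values in $[0,1]$ that, on the support of $v$, equals one in the power phase and zero in the recovery phase. These choices do not depend on $h$ or $\varepsilon$.

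Take a unit vector $e'\perp e$. Place the midpoint of the $i$-th core at
$$z(t)+i\,b(t)\,e',\qquad b:=25\varepsilon+\zeta/L .$$
For $d=3$, turn the blades about the line $z+\mathbb Re'$ so that the cores have direction $\cos(\pi\zeta/2)\,e+\sin(\pi\zeta/2)\,e'\times e$. For small $h$ and $\varepsilon$ this is a steering law, and
$$Ue+\xi_i=ve+i\dot b\,e'+R,\qquad R(t,x):=\tfrac\pi2\dot\zeta\;e'\times(x-z).$$
For $d=2$ we do not turn the blades and set $R:=0$. Whenever $v\ne0$, the cores form an open or a closed row.

*Step 2: An approximate flow.* Let $\beta:=v\Phi+\beta_1+\beta_2$, where
$$\beta_1:=\sum_ii\,\dot b\,\big(e'-\operatorname{adj}(DF_{i,2\varepsilon})e'\big),$$
$$\beta_2:=\frac1{\log(r_0/\varepsilon)}\int_\varepsilon^{r_0}\big(R-\operatorname{adj}(DG_r)\,(R\circ G_r)\big)\frac{dr}r .$$
The summands of $\beta_1$ have disjoint supports. As in Lemma 3.1, the field $\beta$ is smooth, solenoidal and compactly supported in $\Omega$, and it equals $Ue+\xi_i$ on $B_i(t)$.

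We have $|\nabla\beta_1|+|\partial_t\beta_1|\le C/(L\varepsilon)$ on a set of volume $O(\varepsilon^2)$, and $\beta_1=0$ elsewhere. The proof of Lemma 3.1 gives $|\nabla\beta_2|+|\partial_t\beta_2|\le C/(L(\rho+\varepsilon))$. Thus
$$\|\nabla\beta\|=O(L^{-1/2}),\qquad\|\nabla\beta\|_{3/2}+\|\partial_t\beta\|_{3/2}=O(L^{-1}).\tag{5.3}$$

We need a finer bound for $\beta_2$ when $d=3$. Let $C_1$ denote constants independent of both $h$ and $\varepsilon$. For straight cores, the derivative bounds for $G_r$ do not involve $h$. On the support of the integrand of $\beta_2$ we have $|R|+|R\circ G_r|\le C_1(h+r)$. The gradient of that integrand is therefore at most $C_1(h/r+1)$, which gives
$$|\nabla\beta_2|\le\frac{C_1h}{L(\rho+\varepsilon)}+\frac CL\big(1+|\log(\rho+\varepsilon)|\big).$$
Also, $\int_\Omega(\rho+\varepsilon)^{-2}\le2\pi NhL+O(1)$ and $\gamma=2\pi h/L$. It follows that
$$\|\nabla(\beta-v\Phi)\|\le\big(C_1h+o(1)\big)\sqrt\gamma .\tag{5.4}$$
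For $d=2$, this and the following estimates hold with $h=0$.

Let $w\in H_0^1(\Omega)$ be solenoidal and vanish on the blades. By (3.5), $(\operatorname{curl}w,Z)=0$. Hence
$$|(\nabla\Phi,\nabla w)|\le\Big\|\operatorname{curl}\Phi-\frac Z{\|Z\|^2}\Big\|\,\|\nabla w\|=\sqrt{\gamma\,(A-\Lambda/M)}\;\|\nabla w\| .$$
By Proposition 3.2, $A-\Lambda/M\to0$ for open and for closed rows. Together with (5.4), this gives, uniformly in time,
$$|(\nabla\beta,\nabla w)|\le\big(C_1h+o(1)\big)\sqrt\gamma\,\|\nabla w\| .\tag{5.5}$$

*Step 3: The exact flow.* We use the existence theorem of Fujita and Sauer [7]. In a smoothly moving bounded domain of dimension two or three, with boundary velocity given by a smooth solenoidal field, the Navier–Stokes equations have a global weak solution. We apply it with the boundary field $\beta-Ue$ and obtain a solution $u=\beta+w$ of (2.2), with $w(0)=0$ and $w=0$ on the blades.

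The penalized approximations in [7] converge weakly in $L_2(H^1)$ and strongly in $L_2(L_2)$ on bounded time intervals. Their energy identity therefore yields, for almost all $t$,
$$\tfrac12\|w(t)\|^2+\nu\!\int_0^t\!\|\nabla w\|^2\le-\!\int_0^t\!\Big[\nu(\nabla\beta,\nabla w)+\big(\partial_t\beta+((w+\beta-Ue)\cdot\nabla)\beta,\,w\big)\Big].$$
By (5.3) and Sobolev's inequality, the second term in the bracket is bounded in modulus by
$$CL^{-1/2}\|\nabla w\|^2+CL^{-1}\|\nabla w\| .$$
With (5.5) and Young's inequality we obtain
$$\|w(t)\|^2+\nu\int_0^t\|\nabla w\|^2\le\big(C_1h^2+o(1)\big)\nu\gamma\,t .$$
Thus $u$ is a flow, and $\langle\|\nabla(u-v\Phi)\|^2\rangle\le(C_1h^2+o(1))\gamma$.

On the support of $v$ we have $\|\nabla\Phi\|^2=(A_0+o(1))\gamma$. In particular $D=O(1/L)$, so the right-hand side of (4.5) is $o(\gamma)$. We conclude that
$$\Big|\frac D{\nu\gamma}-\langle A_0v^2\rangle\Big|+\Big|\frac T{\nu\gamma}+\langle A_0v\rangle\Big|\le C_1h+o(1).$$
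Choosing first $v$, then $h$, and finally $\varepsilon$ proves (5.1). □

The choice $\lambda=\sqrt\Lambda$ makes $TU/D$ arbitrarily close to $(\sqrt\Lambda-1)^2/(4\sqrt\Lambda)$. Together with Theorem 4.1, which alone settles the case $\Lambda=1$, this determines the optimal value.

**Corollary 5.2.** *Let $\eta(\varepsilon)$ be the supremum in $(\mathbf P)$ for a family of blades satisfying Assumption 1.*

1) *If $d=2$, then $\eta(\varepsilon)\to\eta_*(N)$ as $\varepsilon\to0$.*

2) *If $d=3$, then $\limsup_{\varepsilon\to0}\eta(\varepsilon)\le\eta_*(2N)$ for every choice of the cores. For straight cores of common length $h$,*
$$\lim_{h\to0}\liminf_{\varepsilon\to0}\eta(\varepsilon)=\eta_*(2N).$$

## 6. Blades of arbitrary shape

Could thick or intricately shaped blades do much better? We answer this for Stokes flow in $\mathbb R^3$ and drop Assumption 1. In this section, norms are taken over $\mathbb R^3$, and $\dot H^1$ is the space of $L_6$-functions with square integrable gradient.

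For a given steering law, $u(t)$ now minimizes $\|\nabla u\|$ among the solenoidal fields in $\dot H^1$ that equal $Ue+\xi_i$ on $B_i(t)$. We consider the steering laws with $\int_0^t\|\nabla u\|^2=O(t)$. The quantities $D$ and $\eta$ are defined as before, with
$$T:=-\nu\langle(\nabla u,\nabla E)\rangle .$$
By minimality, $E$ may be replaced at each time by any solenoidal field in $\dot H^1$ that equals $e$ on the blades. Let $\eta_N$ be the supremum of $\eta$ over all choices of $N$ blades and all such steering laws.

**Theorem 6.1.** *In three-dimensional Stokes flow, for every $N\ge1$,*
$$\left(\frac{\sqrt{2N}-1}{\sqrt{2N}+1}\right)^2\le\eta_N\le\frac{N-\sqrt N+1}{N+\sqrt N+1}.$$
*In particular, all limit points of $\sqrt N\,(1-\eta_N)$ as $N\to\infty$ lie in $[2,2\sqrt2]$.*

The proof follows that of Theorem 4.1, with fields built from scalar diffusion problems. Fix a position of the blades and put $K:=\bigcup_iB_i$. From now on, $V_i$ and $V$ are the capacitary potentials of $B_i$ and $K$. They equal one on the respective set, are harmonic outside it, and vanish at infinity. Let $\mu_i=-\Delta V_i$ and $\mu=-\Delta V$ be the equilibrium measures, and put
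$$c_i:=\|\nabla V_i\|^2=\mu_i(\mathbb R^3),\qquad c:=\sum_ic_i,\qquad W:=\sum_iV_i .$$
The number $c$ does not depend on the position. The first lemma is the counterpart of (3.6).

**Lemma 6.2.** $N\|\nabla V\|^2+\|\nabla W\|^2\le(N+1)\,c$.

*Proof.* We have $V\ge V_j$, with equality on $B_j$. Comparing normal derivatives gives $\mu\le\mu_j$ on $\partial B_j$. Furthermore, $\int V_i\,d\mu=\int V\,d\mu_i=c_i$. Since $V_i\le1$,
$$\|\nabla V\|^2-c_i=\int(1-V_i)\,d\mu\le\sum_j\int(1-V_i)\,d\mu_j=c-(\nabla V_i,\nabla W).$$
Summation over $i$ proves the claim. □

Capacity is known to bound the Stokes drag from below; see [2]. We need an auxiliary bound in the other direction, for which we use the monotonicity formula of Alt, Caffarelli and Friedman [1]. Let $w_+,w_-$ be nonnegative continuous subharmonic functions on $\mathbb R^3$ with $w_+w_-=0$ and $w_\pm(x_0)=0$. The formula states that
$$I(r):=r^{-4}\prod_\pm\int_{|x-x_0|<r}\frac{|\nabla w_\pm|^2}{|x-x_0|}\,dx$$
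is nondecreasing in $r$.

**Lemma 6.3.** *There is a solenoidal $\Phi\in\dot H^1$ with $\Phi=e$ on $K$ and $\|\nabla\Phi\|\le2\|\nabla V\|$.*

*Proof.* Put $g:=1-V$, which is positive outside $K$. Let $f$ be continuous, zero on $K$ and harmonic outside $K$, with $f-e\cdot x\to0$ at infinity. Define
$$\Phi:=e-(g\nabla f-f\nabla g).$$
The field in parentheses is solenoidal outside $K$, smooth up to $\partial K$, and zero on $K$. Thus $\Phi$ is Lipschitz and solenoidal on $\mathbb R^3$. It belongs to $\dot H^1$, because $\Phi=O(|x|^{-1})$ and $\nabla\Phi=O(|x|^{-2})$.

Fix $x_0\notin K$ and put $w:=f-\dfrac{f(x_0)}{g(x_0)}\,g$. Then
$$\operatorname{curl}\Phi=-2\nabla g\times\nabla f=-2\nabla g\times\nabla w .$$
The function $w$ is continuous, vanishes at $x_0$, and is harmonic wherever it is nonzero. Hence the monotonicity formula applies to its positive and negative parts.

The integral of $|x|^{-1}$ over a half ball of radius $r$ is $\pi r^2$. Therefore $I(0+)=\pi^2|\nabla w(x_0)|^4$. At infinity, $w=e\cdot x+O(1)$ and $\nabla w\to e$, so $I(\infty)=\pi^2$. It follows that $|\nabla w(x_0)|\le1$, and thus $|\operatorname{curl}\Phi(x_0)|\le2|\nabla V(x_0)|$. Squaring and integrating over $x_0$ finishes the proof. □

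*Proof of Theorem 6.1.* Let $\kappa:=2/\sqrt N$ and $Y:=\nabla(We)$. Then $(\nabla\Phi,Y)=\sum_i\int\Phi\cdot e\,d\mu_i=c$, and the two lemmas give
$$\|\nabla\Phi-\kappa Y\|^2\le4\|\nabla V\|^2+\frac4N\|\nabla W\|^2-2\kappa c\le Q,\qquad Q:=\frac{4c}N\big(N+1-\sqrt N\big).$$
Each $\mu_i$ moves rigidly with its blade, and its barycenter stays bounded. As in (4.3), we get $\langle(\nabla u,Y)\rangle=cU$. Hence
$$T+\nu\kappa cU=-\nu\langle(\nabla u,\nabla\Phi-\kappa Y)\rangle\le\sqrt{\nu QD}.$$
Consequently
$$TU\le U\sqrt{\nu QD}-\nu\kappa cU^2\le\frac{QD}{4\kappa c}=\frac{N+1-\sqrt N}{2\sqrt N}\,D,$$
which is the upper bound.

For the lower bound we use the thin blades, the stroke and the fields $\Phi,Z,\beta$ of Section 5, with $\lambda=\sqrt{2N}$. Identity (3.5) remains true for solenoidal $w\in\dot H^1$. Passing from $\Omega$ to $\mathbb R^3$ changes $\|Z\|^2$ by $O(1)$, and hence $M$ by $o(1)$. So (5.5) still holds.

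By minimality, $w:=u-\beta$ satisfies $\|\nabla w\|^2=-(\nabla\beta,\nabla w)$. Therefore $\|\nabla w\|\le(C_1h+o(1))\sqrt\gamma$. The formula $T=-\nu\langle(\nabla u,\nabla\Phi)\rangle$ is now exact, and (5.1) follows as before. Thus $\eta_N\ge\eta_*(2N)$. □

## 7. An application: a rotor with five blades

The following table evaluates the results. The column $N=5$ corresponds to the propeller studied in [14].

| | $N=1$ | $N=2$ | $N=5$ | $N=10$ | $N=100$ |
|---|---|---|---|---|---|
| Thin-blade optimum, $d=2$ | 0 | 0.029 | 0.146 | 0.270 | 0.669 |
| Thin-blade optimum, $d=3$ | 0.029 | 0.111 | 0.270 | 0.403 | 0.753 |
| Stokes upper bound for all shapes, $d=3$ | 0.333 | 0.359 | 0.457 | 0.553 | 0.820 |

In the model of [14], each blade turns about its own pivot on the rotor, and the blades never approach each other. For thin blades, this restriction removes the whole benefit of having more than one.

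**Corollary 7.1.** *Let Assumption 1 hold, and admit only steering laws for which the mutual distances of the cores stay above a fixed positive number. Then every flow satisfies $\eta\le\eta_*(d-1)+o(1)$ as $\varepsilon\to0$, whatever the number of blades.*

*Proof.* Now $n=1$ in (3.10), so $A/N+M\le d+o(1)$. This is (3.6) with $\Lambda$ replaced by $d-1$ and $\gamma$ by $N\gamma$. The proof of Theorem 4.1 applies with these values. □

For five thin blades in the plane, the optimal efficiency thus tends to zero under any steering that keeps them apart. It tends to $(7-3\sqrt5)/2$ if they may gather during the return stroke. In space, allowing them to gather raises the limit from at most $0.0295$ to about $0.27$.

## 8. Conclusions and outlook

For thin blades in the time-dependent Navier–Stokes equations, we have found the optimal value of the efficiency problem over all steering laws, together with strokes that approach it. For arbitrary smooth blades in three-dimensional Stokes flow, the least loss of efficiency has order $N^{-1/2}$. For large $N$, thin blades achieve this loss up to an asymptotic factor of at most $\sqrt2$.

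We have not determined $\eta_N$ exactly, and it is natural to ask whether $\eta_N=\eta_*(2N)$. Our thin-blade limit is taken at fixed viscosity, its small parameter is $1/\log(1/\varepsilon)$, and we give no rate of convergence. The optimal efficiency of blades of fixed size at large Reynolds number remains open.
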